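# Minimal supports in multiresolution analysis on the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the support of a scaling function or wavelet can be in the coset based multiresolution analyses of Kondor and Dempsey. For sets of frequencies closed upward or downward in the dominance order, we find the exact minimum, which is the order of a Young subgroup. Our main result is that a nonzero function on $\mathbb S_n$ with a single frequency $\lambda$ is nonzero on at least $n!/(C\ln^2 n)^n$ permutations, where $C$ is an absolute constant. For some $\lambda$, a support of size $n!/((1+o(1))\ln n)^n$ is possible. For Plancherel-typical $\lambda$ the minimum is $n!\,e^{-\Theta(n)}$, whereas the usual uncertainty principle guarantees only $e^{O(\sqrt n)}$. We give applications to sparse ranking models and matrix identities.

## 1 Introduction

Functions on permutations, such as those arising in ranking and tracking, are often handled through their Fourier matrices [2][3]

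$$\hat f(\lambda)=\sum_{\sigma\in\mathbb S_n}f(\sigma)\rho_\lambda(\sigma).$$

Here $\rho_\lambda$ is the irreducible representation, of dimension $d_\lambda$, indexed by a partition $\lambda$ of $n$. We call $\lambda$ a **frequency** of $f$ if $\hat f(\lambda)\neq0$. Kondor and Dempsey [1] combined this transform with the tree of cosets to obtain left-invariant and bi-invariant multiresolution analyses (L-CMRA and Bi-CMRA), with the aim of localizing in space and frequency at once.

On the real line, the cost of such localization is well understood: Daubechies' wavelets have the shortest support that their vanishing moments allow [4]. The corresponding question for CMRA is to find

$$s(V)=\min\{\,|\operatorname{supp}f| : 0\ne f\in V\,\}$$

for the scaling spaces, the wavelet spaces, and the modules from which they are built.

The general tool for this is Meshulam's inequality $|\operatorname{supp}f|\cdot\sum_\lambda d_\lambda\operatorname{rank}\hat f(\lambda)\ge n!$ [5][6]. For the space $U_\lambda$ of functions with the single frequency $\lambda$, it gives $s(U_\lambda)\ge n!/d_\lambda^2$. This is only $e^{O(\sqrt n)}$ when $\lambda$ is typical for the Plancherel measure $d_\lambda^2/n!$. Sharper results are known in special cases. Liebler and Zimmermann found the minimum weight of a Specht module [7], and Kabanov et al. treated the second eigenspace of the star graph [8]. The analogous problem on Hamming graphs is completely solved [9].

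In this paper we show that the support of a function with restricted frequencies must branch heavily in the tree of cosets. This determines $s$ exactly for dominance bands (Theorem 1) and bounds it for all adapted modules (Theorem 2). It also shows that $s(U_\lambda)=(n!)^{1-o(1)}$ uniformly in $\lambda$ (Theorems 3 and 4).

## 2 Frequencies and cosets

We identify $f$ with $\sum_\sigma f(\sigma)\sigma\in\mathbb R[\mathbb S_n]$. Allowing complex values changes none of our minima, since one can take real or imaginary parts.

Partitions are identified with their diagrams. The box $(i,j)$ lies in row $i$ and column $j$, and has **content** $j-i$. We write $\lambda'$ for the transpose of $\lambda$, $\lambda+e_a$ for $\lambda$ with a box added to row $a$, and $\lambda^{>a}$ for $\lambda$ with its first $a$ rows deleted. We also set

$$\lambda!=\prod_i\lambda_i!=\prod_{(i,j)\in\lambda}j,\qquad T(n,m)=\prod_{p=1}^n\lceil p/m\rceil .$$

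Thus $T(n,m)$ is the order of a Young subgroup with $m$ blocks of nearly equal size.

### 2.1 The spaces of CMRA

For a set $\xi$ of partitions, let $U_\xi=\bigoplus_{\lambda\in\xi}U_\lambda$. By [1, Proposition 2], the scaling spaces of a Bi-CMRA are $V_k=U_{\xi_k}$, where $\xi_k$ arises from $\xi_0$ by removing $k$ boxes and then adding $k$ boxes in all possible ways. The wavelet spaces are $W_k=U_{\xi_{k+1}\setminus\xi_k}$.

For a standard tableau $t$ of shape $\lambda$, let $u_t$ be the corresponding vector of Young's orthogonal basis. The **adapted module** $M_t$ consists of the functions $\sigma\mapsto\langle u,\rho_\lambda(\sigma)u_t\rangle$. The level $k$ wavelets of an adapted L-CMRA are elements of such modules for $\mathbb S_{n-k}$, translated to a coset.

### 2.2 Standard facts

For a finite set $\Omega$, let $z_\lambda^\Omega$ be the central idempotent of $\mathbb R[\mathbb S_\Omega]$ belonging to $\lambda$. We call $\lambda$ an **$\Omega$-type** of a vector $v$ if $z^\Omega_\lambda v\neq0$. We write $\mathrm{Sym}_Q$ for averaging over $\mathbb S_Q$. The following facts are standard [10][11].

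- **R1 (branching).** Restriction to a point stabilizer removes one box in all possible ways. Induction adds one box in all possible ways.
- **R2 (Young's rule).** A Young subgroup with block sizes $\alpha$ has a nonzero fixed vector in $\rho_\lambda$ iff there is a semistandard tableau of shape $\lambda$ and weight $\alpha$, iff $\lambda$ dominates the sorted $\alpha$. Multiplication by the sign character transposes frequencies.
- **R3 (Pieri's rule).** The $(\Omega\setminus Q)$-types of the $\mathbb S_Q$-fixed vectors of $\rho_\lambda$ arise by removing the bottom boxes of $|Q|$ distinct columns. Nonzero fixed vectors exist iff $|Q|\le\lambda_1$. If $|Q|=\lambda_1$, their only type is $\lambda^{>1}$.
- **R4 (from the Littlewood–Richardson rule).** If $\rho_\nu\otimes\rho_\kappa$ occurs in the restriction of $\rho_\lambda$, then $\kappa_1\ge\lambda_a-\nu_a$ for all $a$.
- **R5.** The sum $K_\Omega$ of all transpositions acts on $\rho_\lambda$ as the sum of the contents of $\lambda$.
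- **R6 (irreducibility).** If $\lambda$ is a type of $v$ and $\rho_\lambda(x)\ne0$, then some conjugate $\pi x\pi^{-1}$ does not annihilate $v$.

If $G$ and $H$ are Young subgroups with trivial intersection, then

$$y_{G,H}=\Big(\sum_{\tau\in H}\operatorname{sgn}(\tau)\tau\Big)\Big(\sum_{\sigma\in G}\sigma\Big)$$

has support of size $|G||H|$. By R2, its frequencies dominate the block sizes of $G$, and their transposes dominate those of $H$. The row and column groups of a tableau give a Young symmetrizer, so

$$s(U_\lambda)\le\lambda!\,\lambda'!.\tag{1}$$

Our lower bounds use the **branching number**

$$\operatorname{br}(f)=\max_p\,|\{\sigma(p):\sigma\in\operatorname{supp}f\}|.$$

The restriction of $f$ to a coset $\{\sigma:\sigma(p)=q\}$ is, after left and right translation, a function on $\mathbb S_{n-1}$. By R1, each of its frequencies is a frequency of $f$ with one box removed. There are $\operatorname{br}(f)$ disjoint cosets with nonzero restrictions, so bounds on branching numbers multiply along repeated restrictions.

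## 3 Scaling spaces and vanishing moments

A **band** is a nonempty set of partitions closed upward in the dominance order. Bands are exactly the sets of constituents of sums of Young permutation modules. Such sums are preserved by restriction and induction, so if $\xi_0$ is a band, then so is every $\xi_k$.

**Theorem 1** *Every nonzero $f$ has a frequency $\lambda$ with $\lambda!\le|\operatorname{supp}f|$ and $\lambda_1\le\operatorname{br}(f)$. Consequently, for any band $\xi$,*

$$s(U_\xi)=\min_{\lambda\in\xi}\lambda!,\qquad s(U_\xi^\perp)=\min_{\lambda\notin\xi}\lambda'!,$$

*where the second formula assumes $U_\xi^\perp\ne0$.*

The proof combines greedy coloring with an isolation argument familiar from population recovery [12][13].

**Proof.** Let $F_n=\operatorname{supp}f$. For $p=n,\dots,1$, put $R_p=\{\sigma(p):\sigma\in F_p\}$, choose a least frequent of these values, and let $F_{p-1}$ consist of the elements of $F_p$ taking that value at $p$. Then $\prod_p|R_p|\le|F_n|$. After a left translation we may assume that $F_0=\{e\}$, so that $p\in R_p\subseteq\{1,\dots,p\}$.

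Color $p=1,\dots,n$ in turn, giving $p$ the least positive integer $c(p)$ not used on $R_p\setminus\{p\}$. Then $c(p)\le|R_p|$. Let $H$ be the group of color-preserving permutations. If $e\ne\sigma\in F_n$ and $p$ is the largest point moved by $\sigma$, then $\sigma(p)\in R_p\setminus\{p\}$, so $\sigma\notin H$.

It follows that $f\cdot\sum_{\tau\in H}\operatorname{sgn}(\tau)\tau$ takes the value $f(e)\neq0$ at $e$. Hence for some frequency $\lambda$ of $f$, the representation $\rho_\lambda$ contains the sign character of $H$. By R2, the numbers $c(1),\dots,c(n)$ can be placed in the boxes of $\lambda$ so that rows strictly increase. The entry in box $(i,j)$ is then at least $j$. Therefore $\lambda!\le\prod_pc(p)\le|F_n|$ and $\lambda_1\le\max_p|R_p|\le\operatorname{br}(f)$.

For $\lambda\in\xi$, the indicator of a Young subgroup with block sizes $\lambda$ lies in $U_\xi$, which gives the first formula. Multiplication by the sign character gives the second. ■

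**Example 1** Let $\xi_0=\{(n)\}$, so that $\xi_k=\{\lambda:\lambda_1\ge n-k\}$. Then $V_k^\perp$ consists of the functions whose marginals of order $k$ vanish. If $\lambda_1\le m$, the $p$'th smallest row index among the boxes of $\lambda$ is at least $\lceil p/m\rceil$. Hence for $0\le k\le n-2$,

$$s(V_k)=(n-k)!,\qquad s(V_k^\perp)=T(n,n-k-1).$$

When $k+1\le n/2$ the second value is $2^{k+1}$, as for null designs of sets [14]. Beyond that point it is larger.

**Example 2** In the same Bi-CMRA, the frequencies of $W_k$ are those with $\lambda_1=m:=n-k-1$, and

$$m!\,T(k+1,m)\le s(W_k)\le m!\,T(n,m).$$

Indeed, after $t$ restrictions all frequencies have $m-t\le\lambda_1\le m$. By Theorem 1, $m$ rounds of restriction leave at least $m!$ nonzero functions on $\mathbb S_{k+1}$, each with support at least $T(k+1,m)$. For the upper bound take $y_{G,H}$, where $G=\mathbb S_m$ and $H$ preserves residues modulo $m$. The ratio of the bounds is a product of $m$ positive integers with sum $n$, so it is at most $2^{k+1}$.

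## 4 Branching in the coset tree

Theorem 1 uses either the rows or the columns of a diagram. For a square diagram it therefore stops at roughly $\sqrt{n!}$. To use both at once, we examine a single node of the coset tree.

**Definition 1** A **windowed module** on a finite set $\Omega$ is an orthogonal representation $\mathcal H$ of $\mathbb S_\Omega$ with an orthogonal decomposition $\mathcal H=\bigoplus_{p\in\Omega}\mathcal H_p$ such that $\sigma\mathcal H_p=\mathcal H_{\sigma(p)}$. The **outer types** of $v=\sum_pv_p$ are its $\Omega$-types. We say that $v$ has **inner type** $\mu$ if $z_\mu^{\Omega-p}v_p=v_p$ for every $p$.

The main example is $\mathbb R[\mathbb S_n]$ under left multiplication, with $\mathcal H_p$ the window space of functions supported on $\{\sigma:\sigma(n)=p\}$. There, $v$ has inner type $\mu$ iff $v=vz_\mu$, where $z_\mu\in\mathbb R[\mathbb S_{n-1}]$.

The **inner projection** $v\mapsto\sum_pz_\mu^{\Omega-p}v_p$ commutes with $\mathbb S_\Omega$ and creates no new nonzero components. By R1, the outer types of a vector of inner type $\mu$ have the form $\mu+e_a$.

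For $R\subseteq\Omega$, the space $\mathcal H_R=\bigoplus_{p\in R}\mathcal H_p$ is a windowed module on $R$. It carries the Jucys–Murphy operator, in the matrix form used by Biane [15]:

$$X_Rv=\sum_{p\in R}\ \sum_{q\in R-p}(p\,q)\,v_p=K_Rv-\sum_{p\in R}K_{R-p}\,v_p .$$

This operator is symmetric and commutes with $\mathbb S_R$. It is also the orthogonal compression of $X_\Omega$ to $\mathcal H_R$. By R5, on vectors of inner type $\mu$ whose only outer type is $\mu\cup\{x\}$, it acts as the content of the box $x$.

**Lemma 1** *Let $0\neq v\in\mathcal H$ have inner type $\mu$ and only the outer type $\mu\cup\{x\}$, where $x=(i,j)$. If $v\in\mathcal H_R$, then every $R$-type of $v$ contains $x$. In particular, $|R|\ge ij$.*

**Proof.** Choose sets $R=R_0\subset R_1\subset\dots\subset R_h=\Omega$, adding one point at a time, and let $\kappa^0$ be an $R$-type of $v$. Central idempotents of nested groups commute. Hence there are diagrams $\kappa^0\subset\dots\subset\kappa^h=\mu\cup\{x\}$ such that each $\kappa^t$ is an $R_t$-type of $v$.

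Since $v\in\mathcal H_{R_t}$, compression gives $X_{R_t}v=(j-i)v$. The same equation holds for the $\kappa^t$-component of $v$, so every $\kappa^t$ has a removable box of content $j-i$. If $x\notin\kappa^0$, then $x$ is addable to some $\kappa^t$. This is impossible, because addable and removable boxes of a diagram never share a diagonal. ■

**Theorem 2** *If $t$ is a standard tableau of shape $\lambda$ and size $n$, then*

$$s(M_t)\ge\lambda!\,\lambda'!\ge n!/(1+\ln n)^n.$$

*The first inequality is an equality if $t$ is filled row by row.*

**Proof.** Let $0\neq f\in M_t$, let $n$ occupy box $(i,j)$ of $t$, and let $t^-$ be $t$ without that box. By Lemma 1, $f$ meets at least $ij$ windows. Its restriction to each is a left translate of an element of $M_{t^-}$. By induction, $|\operatorname{supp}f|\ge\prod_{(i,j)\in\lambda}ij=\lambda!\,\lambda'!$.

Every box of $\lambda$ has $ij\le n$, and for $h\le n$ at most $h(1+\ln n)$ boxes have $ij\le h$. So the $p$'th smallest factor in this product is at least $p/(1+\ln n)$.

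If $t$ is filled row by row, then $u_t$ spans the vectors fixed by its row group $G$. Thus $M_t$ consists of all right $G$-invariant elements of $U_\lambda$, and it contains a Young symmetrizer. ■

For the row by row tableau, the value of $s(M_t)$ is equivalent to the minimum weight found in [7]. Theorem 2 extends the lower bound to every tableau, and hence to all the adapted wavelets of [1].

### 4.1 Several outer types

A general element of $U_\lambda$ acquires many frequencies when it is restricted, and these may cancel one another. To control this, let $A$ be a set of row indices. Define $r(\mu,A)$ to be the least number of nonzero components of a nonzero vector, in any windowed module, that has inner type $\mu$ and outer types among $\{\mu+e_a:a\in A\}$. If there is no such vector, set $r(\mu,A)=\infty$. Write $A-a=\{t-a:t\in A,\ t>a\}$.

**Lemma 2 (filling)** *If $a\notin A$ and $\mu+e_a$ is a partition, then $r(\mu+e_a,A)\le r(\mu,A)$.*

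**Proof.** Let $v\in\mathcal H$ attain $r(\mu,A)$. Add a point to $\Omega$ and induce $\mathcal H$ to the larger group. The result is a windowed module whose window at $p\in\Omega$ is induced from $\mathcal H_p$. Let $v^+$ be the inner projection of $1\otimes v$ to type $\mu+e_a$.

If $v_p\ne0$, then $1\otimes v_p$ generates a module induced from copies of $\rho_\mu$, so $v_p^+\neq0$ by R1. All other components vanish. An outer type of $v^+$ contains both $\mu+e_a$ and some $\mu+e_t$ with $t\in A$. Since $t\neq a$, it equals $\mu+e_a+e_t$. ■

**Lemma 3 (cutting)** *Let $1\le i\le a$, suppose that every element of $A$ is at least $i$, and put $\ell=\max(1,\mu_a-\mu_{a+1})$. Then*

$$r(\mu,A)\ge\min\{\,i\ell,\ r(\mu^{>a},A-a)\,\}.$$

The proof is in Appendix A. We will use filling to create long horizontal edges in a diagram, and cutting to separate the diagram along those edges.

## 5 Isotypic subspaces

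Fix a nonempty diagram $\lambda$. Choose integers $0=a_0<a_1<\dots<a_h$ with $a_h\ge\lambda'_1$, and put $b_l=\lambda_{a_l+1}$. Rows $a_{l-1}+1,\dots,a_l$ form **block** $l$.

Given positive integers $i_l,j_l$ for $1\le l\le h$, define a diagram $Z$ as follows. The first $i_l-1$ rows of block $l$ (or all of them, if there are fewer) have length $b_{l-1}$. The remaining rows of the block have length $\min(b_{l-1},\,b_l+j_l-1)$. Then

$$|Z|\le\sum_{l=1}^h\big[a_lb_l+(i_l-1)b_{l-1}+(j_l-1)a_l\big].\tag{2}$$

**Proposition 1** *Let $g$ be a nonzero function on $\mathbb S_m$ all of whose frequencies are contained in $\lambda$. If $m>|Z|$, then $\operatorname{br}(g)\ge\frac12\min_l i_lj_l$.*

**Proof.** Choose a frequency $\kappa$ of $g$ minimizing $|\kappa\setminus Z|$. Since $m>|Z|$, it has a removable box outside $Z$. Let $\mu$ be $\kappa$ without this box.

By irreducibility of $\rho_\kappa$, there is a permutation $\pi$ with $v=g\pi z_\mu\neq0$. This vector has inner type $\mu$ and at most $\operatorname{br}(g)$ nonzero components, and its outer types are frequencies of $g$. Write them as $\mu+e_t$, $t\in A$. By the choice of $\kappa$, each added box lies outside $Z$, so

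$$Z_t\le\mu_t<\lambda_t\qquad(t\in A).\tag{3}$$

Thus $\mu^+=\mu\cup Z$ is obtained from $\mu$ by adding boxes only in rows outside $A$. Lemma 2 gives $r(\mu^+,A)\le\operatorname{br}(g)$.

Suppose that $t\in A$ lies in block $l$. By (3), $Z_t<b_{l-1}$. Hence $t\ge a_{l-1}+i_l$ and $Z_{a_l}=b_l+j_l-1$. Since $\mu^+_{a_l+1}\le b_l$, we have

$$\max(1,\ \mu^+_{a_l}-\mu^+_{a_l+1})\ge\max(1,j_l-1)\ge j_l/2.$$

Now go through the blocks that meet $A$ from top to bottom. At the last row of each such block $l$, apply Lemma 3 with $i=i_l$. After the final application the set of allowed rows is empty, so the remaining value of $r$ is infinite. Therefore $r(\mu^+,A)\ge\min_l i_lj_l/2$. ■

We can now prove the main result. The blocks will grow geometrically, at a rate depending on the depth in the coset tree.

**Theorem 3** *There is an absolute constant $C$ such that for all $n\ge2$ and all partitions $\lambda$ of $n$,*

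$$s(U_\lambda)\ge\frac{n!}{(C\ln^2n)^n}.$$

*On the other hand, $\min_\lambda s(U_\lambda)\le n!/((1+o(1))\ln n)^n$ as $n\to\infty$.*

**Proof.** Let $\beta_m\geq1$ be the least branching number of a nonzero function on $\mathbb S_m$ whose frequencies are contained in $\lambda$. Repeated restriction gives $s(U_\lambda)\ge\prod_{m=1}^n\beta_m$.

Fix $m\le n$, and put $w=1+n/m\ge2$ and $D=2+\frac12\ln n$. For $u\in(0,1]$ and $l\ge0$, let

$$x_l=e^{w(l-u)},\qquad a_l=\lfloor x_l\rfloor,\qquad b_l=\lambda_{a_l+1}.$$

Then $0=a_0<a_1<\cdots$, and the first index $h$ with $b_h=0$ satisfies $h\le D$. Moreover,

$$\int_0^1\sum_{l\ge0}x_lb_l\,du\le\frac1w\int_0^\infty\lambda_{\lfloor x\rfloor+1}\,dx=\frac nw,$$

so we can fix $u$ with $\sum_lx_lb_l\le n/w$. Now take

$$\theta=\frac{m^2}{4wnDe^w},\qquad i_l=\Big\lceil\sqrt{\theta x_l/b_{l-1}}\,\Big\rceil,\qquad j_l=\Big\lceil\sqrt{\theta b_{l-1}/x_l}\,\Big\rceil ,$$

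so that $i_lj_l\ge\theta$. Using (2), the relation $x_l=e^wx_{l-1}$, and Cauchy–Schwarz,

$$|Z|<\frac nw+2\sum_{l=1}^h\sqrt{\theta e^wx_{l-1}b_{l-1}}\le\frac nw+2\sqrt{\frac{\theta e^wDn}{w}}=\frac{n+m}{w}=m.$$

Proposition 1 gives $\beta_m\ge\theta/2$. Since $w\le2n/m$,

$$\frac{\beta_m}{m}\ge\frac{(m/n)^2\,e^{-n/m}}{16eD}.\tag{4}$$

For $m<n/D$ we use only $\beta_m/m\ge1/n$. These factors contribute at least $n^{-n/D}\ge e^{-2n}$. For the other $m$ we use (4), together with

$$\prod_{m\le n}(m/n)^2\ge e^{-2n},\qquad\sum_{n/D\le m\le n}\frac1m\le1+\ln D .$$

Altogether $\prod_m\beta_m\ge n!/(16e^6D^2)^n$, which proves the lower bound.

For the upper bound, let $\lambda$ consist of $n$ boxes with the smallest values of $ij$. The number of pairs with $ij\le x$ is $(1+o(1))x\ln x$, so the $p$'th smallest value is $(1+o(1))p/\ln p$. Hence $\lambda!\,\lambda'!=n!/((1+o(1))\ln n)^n$, and (1) applies. ■

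If the frequencies fit in a rectangle, a single block suffices, and the answer is determined up to an exponential factor.

**Theorem 4** *Let $a,b\le n\le ab$, and let $\xi$ be the set of partitions of $n$ with at most $a$ rows and at most $b$ columns. Then*

$$8^{-n}\,\frac{(n!)^2}{(ab)^n}\le s(U_\xi)\le16^n\,\frac{(n!)^2}{(ab)^n}.$$

*Moreover, if $\lambda$ is drawn from the Plancherel measure, then with probability tending to one,*

$$(32e+o(1))^{-n}\le s(U_\lambda)/n!\le(e+o(1))^{-n}.$$

**Proof.** Apply Proposition 1 to the $a\times b$ rectangle, with one block, $i_1=\lceil m/(2b)\rceil$ and $j_1=\lceil m/(2a)\rceil$. By (2), $|Z|<m$. The branching number at size $m$ is therefore at least $m^2/(8ab)$, and multiplying over $m$ gives the lower bound.

For the upper bound take $y_{G,H}$, where the blocks of $G$ are $a$ intervals of nearly equal length and $H$ preserves residues modulo $b$. The intervals have length at most $b$, so $G\cap H$ is trivial. We have $|G|=T(n,a)\le\binom{n+a-1}{n}n!/a^n\le4^nn!/a^n$, and likewise for $H$.

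A Plancherel-typical $\lambda$ has $\lambda_1,\lambda_1'=(2+o(1))\sqrt n$ [16]. The lower bound on $s(U_\lambda)$ then follows from $n!\ge(n/e)^n$. For the upper bound, $\sum_{(i,j)\in\lambda}\lambda_i\lambda'_j\le n^2$, so the AM–GM inequality gives $\prod_{(i,j)\in\lambda}\lambda_i\lambda_j'\le n^n$. With $p!\le ep(p/e)^p$, this yields

$$\lambda!\,\lambda'!\le(en)^{\lambda_1+\lambda_1'}\,n^ne^{-2n}\le e^{-n+o(n)}\,n!,$$

and (1) completes the proof. ■

## 6 Applications

### 6.1 Sparse ranking models

Jagabathula and Shah studied when partial Fourier information determines a sparse distribution on rankings [17]. De et al. showed that marginals of order $O(\log q)$ suffice for distributions on $q$ rankings [13].

Theorem 1 gives the exact worst case threshold for every proper band $\xi$. The matrices $\{\hat f(\lambda)\}_{\lambda\in\xi}$ distinguish all distributions supported on at most $q$ rankings if and only if

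$$2q<\min_{\lambda\notin\xi}\lambda'!.$$

For sufficiency, apply the theorem to the difference of two distributions. For necessity, take the uniform distributions on the even and odd halves of an extremal Young subgroup. For marginals of order $k\le n-2$, the condition is $2q<T(n,m)$, where $m=n-k-1$.

Knowing the parity of the rankings squares this threshold, up to an exponential factor. The frequencies of a function supported on even permutations are closed under transposition. If its marginals of order $k$ vanish, they therefore fit in an $m\times m$ square. By Theorem 4, such a function is either zero or has support at least $(n!)^2/(8m^2)^n\ge T(n,m)^2/128^n$.

### 6.2 Identities of matrices

By Schur–Weyl duality, $f$ acts as zero on $(\mathbb C^d)^{\otimes n}$ exactly when all its frequencies have more than $d$ rows. Theorem 1 therefore shows that, for every $n$, any set of fewer than $(d+1)!$ permutations acts on this space by linearly independent operators.

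Relations among these operators are the multilinear trace identities of $d\times d$ matrices [18]. Thus the polarized Cayley–Hamilton identity, with $(d+1)!$ terms, is a sparsest nonzero multilinear trace identity in any number of variables.

## 7 Conclusions

By following a function down the coset tree, we found the exact minimal support for dominance bands and their complements. We also showed that every nonzero function with a single frequency occupies $(n!)^{1-o(1)}$ permutations, and that the sparsest such functions have support $n!/(\ln n)^{\Theta(n)}$.

These results concern exact zeros and do not bound approximate concentration. Two gaps remain: the factor of at most $2^{k+1}$ in Example 2, and the gap between $\ln n$ and $\ln^2n$ in Theorem 3. We conjecture that $s(U_\lambda)\ge C^{-n}\lambda!\,\lambda'!$ for all $\lambda$ and an absolute constant $C$, which would close the latter.

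## Appendix A: Proof of Lemma 3

We use induction on $i$, and may assume that $r(\mu,A)$ is finite. Let $0\ne v\in\mathcal H_R$ attain it, with $|R|=r(\mu,A)$, and put $S=\Omega\setminus R$. Applying a central idempotent of $\mathbb S_S$, we may assume that $v$ has a single $S$-type $\nu$. Necessarily $\nu\subseteq\mu$.

**Case 1: $\ell=1$ or $\mu_a-\nu_a\ge\ell$.**

There is a set $L\subseteq R$ of size $\ell$ with $\mathrm{Sym}_Lv\neq0$. For $\ell=1$ this is trivial. Otherwise every $R$-type of $v$ has first row at least $\ell$ by R4, so R3 and R6 apply. If $i=1$, then $|R|\ge\ell$ and we are done.

Suppose that $i>1$. Then every outer type of $v$ has first row $m:=\mu_1$.

*Enlarging $L$.* Suppose that $u=\mathrm{Sym}_Qv\ne0$ and $k=|Q|<m$. Then

$$(k+1)\sum_{q\notin Q}\mathrm{Sym}_{Q+q}\,v=\big(|\Omega|-k+K_\Omega-K_Q-K_{\Omega\setminus Q}\big)u .$$

Decompose $u$ by its $\Omega$-type $\lambda$ and its $(\Omega\setminus Q)$-type. By R3, the latter arises from $\lambda$ by shortening a set $J$ of $k$ columns. By R5, the operator on the right acts on this component as

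$$\Big(|\Omega|-\sum_{j\in J}\lambda'_j\Big)+\Big(\sum_{j\in J}j-\binom{k+1}2\Big).$$

The first term is positive because $k<\lambda_1$, and the second is nonnegative. Hence $\mathrm{Sym}_{Q+q}v\ne0$ for some $q$. Starting from $L$, we reach a set $Q\supseteq L$ of size $m$ with $u=\mathrm{Sym}_Qv\ne0$.

*Deleting the first row.* We claim that $\bar u=\sum_{p\notin Q}u_p$ is nonzero. Otherwise $u$ is an $\mathbb S_Q$-fixed vector in $\mathcal H_Q$, so

$$\langle u,X_\Omega u\rangle=\langle u,X_Qu\rangle=(m-1)\|u\|^2.$$

But every box addable to $\mu$ below its first row has content at most $m-2$, a contradiction.

For $p\notin Q$ we have $u_p=\mathrm{Sym}_Qv_p$, so $\bar u$ has at most $|R|-\ell$ nonzero components. Regard it as a vector of the windowed module $\mathcal H_{\Omega\setminus Q}$. By R3, it has inner type $\mu^{>1}$ and outer types among $(\mu+e_t)^{>1}$, $t\in A$. By induction,

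$$|R|-\ell\ge r(\mu^{>1},A-1)\ge\min\{(i-1)\ell,\ r(\mu^{>a},A-a)\},$$

as required.

**Case 2: otherwise.** Now $\ell=\mu_a-\mu_{a+1}$ and $\nu_a>\mu_{a+1}$. We show that $r(\mu^{>a},A-a)\le|R|$. Call row $t$ *open* if $\mu+e_t$ is an outer type of the current vector. We only need to keep track of open rows below row $a$.

*Making $\mu$ and $\nu$ agree in their first $a$ rows.* If they do not agree, let $t\le a$ be the last of these rows in which they differ, and let $y=(t,\mu_t)$. Since $\nu_a>\mu_{a+1}$, the box $y$ is removable. Put $\mu^-=\mu\setminus\{y\}$.

Choose $p$ with $v_p\ne0$, and let $N$ be the $\mathbb S_{\Omega-p}$-module generated by $v_p$. The external direct sum

$$\bigoplus_{q\in\Omega-p}z_{\mu^-}^{\Omega-p-q}N$$

is a windowed module on $\Omega-p$. The map $x\mapsto(z_{\mu^-}^{\Omega-p-q}x)_q$ from $N$ to this module is equivariant, and it is injective by R1 and R6. The image of $v_p$ has inner type $\mu^-$, only the outer type $\mu$, and $S$-type $\nu$. Since $y\notin\nu$, Lemma 1 shows that it has a nonzero component outside $S$. Thus $z_{\mu^-}^{\Omega-p-q}v_p\ne0$ for some $q\in R-p$.

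Let $v^-\neq0$ be the inner projection of $v-v_q$ to type $\mu^-$ in $\mathcal H_{\Omega-q}$. It lies in $\mathcal H_{R-q}$ and still has $S$-type $\nu$. Each of its outer types is an $(\Omega-q)$-type of $v$ or of $v_q$, and so is contained in an outer type of $v$. Hence no row other than $t$ becomes open.

Replace $(v,\mu,R,\Omega)$ by $(v^-,\mu^-,R-q,\Omega-q)$, and repeat until the first $a$ rows agree. This leaves $\mu^{>a}$ unchanged.

*Deleting these rows.* Now $m:=\mu_1=\nu_1$. By R3 and R6, there is a set $Q\subseteq S$ of size $m$ with $u=\mathrm{Sym}_Qv\ne0$. The vector $u$ lies in $\mathcal H_R$. In the windowed module $\mathcal H_{\Omega\setminus Q}$ it has inner type $\mu^{>1}$, and its only $(S\setminus Q)$-type is $\nu^{>1}$.

Suppose that $\kappa=\mu^{>1}+e_{t-1}$ is one of its outer types there, with $t>a$. We claim that row $t$ was open for $v$. Put $u'=z_\kappa^{\Omega\setminus Q}u\ne0$. The $\Omega$-types of $u'$ are outer types of $v$, and by R3 each is $\mu+e_t$ or $\mu+e_1$.

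If only $\mu+e_1$ occurred, we would have $X_\Omega u'=mu'$, and by compression $X_{\Omega\setminus Q}u'=mu'$. But $X_{\Omega\setminus Q}$ acts on $u'$ as

$$\mu_t+2-t\le\mu_{a+1}<m.$$

So $\mu+e_t$ occurs, which proves the claim.

We have thus deleted the first row of both $\mu$ and $\nu$ without opening any row that lay below row $a$. After $a$ such deletions we obtain a nonzero vector with at most $|R|$ nonzero components, inner type $\mu^{>a}$, and open rows contained in $A-a$. ■
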